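\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\sL}{\mathfrak L}
\newcommand{\epsU}{\varepsilon_n^{\mathsf U}}
\renewcommand{\hat}{\widehat}

\begin{document}

\title{Noisy Optimization of Smooth Functions:\\ A Short Proof of the Local Minimax Upper Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the \emph{global minimization} of a non-convex H\"older smooth function from noisy evaluations at adaptively chosen points. Wang, Balakrishnan and Singh bounded the optimization error, near any reference function with regular level sets, in terms of the volumes of those level sets. We give a short and elementary proof of their theorem, for every smoothness exponent and every dimension. Our algorithm scores a dyadic cube by querying the function at the minimizer of a local interpolating polynomial, and subdivides a prescribed number of the best cubes at each scale. The analysis uses smoothness on one cube only, the last one that contains a given minimizer. It needs no random design, bandwidth selection, induction over epochs or pre-screening. It also gives slightly more than the original theorem: the H\"older constant may be unknown, and smoothness at a single minimizer is enough.
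\end{abstract}

\section{Introduction}

In noisy zeroth-order optimization, an unknown function $f$ on $\X=[0,1]^d$ is seen only through the responses
\begin{equation}
y_t=f(x_t)+w_t,\qquad w_t\overset{i.i.d.}{\sim}\mathcal N(0,1),\qquad t=1,\ldots,n,
\end{equation}
where each query $x_t\in\X$ may depend on the earlier responses. The goal is to return a point $\hat x_n\in\X$ with small error
\begin{equation}
\sL(\hat x_n;f):=f(\hat x_n)-f^*,\qquad f^*:=\inf_{x\in\X}f(x).
\end{equation}

For $\alpha$-H\"older functions the worst-case error is of order $n^{-\alpha/(2\alpha+d)}$, up to logarithmic factors. The main theorem of Wang, Balakrishnan and Singh \cite[Theorem 1]{wbs} replaces this by a \emph{local} rate, which depends on the level sets of an unknown reference function $f_0$ close to $f$. For example, if the $\epsilon$-level set of $f_0$ has volume $O(\epsilon^\beta)$ with $0\le\beta\le d/\alpha$, the rate improves to $n^{-\alpha/(2\alpha+d-\alpha\beta)}$.

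Their proof maintains confidence intervals for $f$ at all surviving points of a dense random grid. This calls for local polynomial regression, matrix concentration for the random designs, a data-driven bandwidth, two inductions over epochs, and a pre-screening stage that removes the region where $f$ is not smooth. In this paper we show that the theorem can be proved without any of these. Our contributions are the following:
\begin{enumerate}[leftmargin=*]
\item We use a polynomial fit only to \emph{propose} a point in a cube, and score the cube by querying $f$ at that point. A low score then shows that the cube contains a good point, however irregular $f$ is there. Smoothness is needed only to show that a cube containing the minimizer has a low score.
\item We combine this score with a tree search that keeps a prescribed number of cubes at each scale. When the search drops the minimizer, many cubes have low scores, so a level set is large. This one inequality, at one scale, gives the theorem. The only tools are Taylor's formula, Lagrange interpolation and the Gaussian tail bound.
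\item At no extra cost, we weaken the smoothness assumption to a pointwise one, remove the need to know the H\"older constant, and lower the failure probability from $1/4$ to $2/n$.
\end{enumerate}

\subsection{Related Work}

The closest argument to ours is the analysis of SequOOL and StroquOOL by Bartlett, Gabillon and Valko \cite{bgv}, which builds on Munos \cite{munos}. From it we take the rule of opening a prescribed number of the best cells at each depth, and the observation that the optimal cell survives while this number is at least the number of near-optimal cells. StroquOOL also re-evaluates its final candidates. Giving each round the same budget, with fewer candidates and more samples per candidate as the rounds proceed, is the idea of Sequential Halving \cite{kks}. Smoothness near the optimum alone and conditions on the size of near-optimal sets are familiar from continuum-armed bandits \cite{aos,bmss,lc}. The tree searches of \cite{bgv,munos} judge a cell by the value at a preassigned point. On a cube of side $h$ this is in general accurate only to order $h^{\min\{\alpha,1\}}$, so their guarantees do not give the theorem of \cite{wbs} for $\alpha>1$.

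Higher-order smoothness has been exploited through polynomial models on cells by Shekhar and Javidi \cite{sj} and by Liu, Wang and Singh \cite{lws}. Both assume global smoothness with a known constant and prove worst-case bounds. The latter run a local algorithm in each cell of a fixed partition, and suggest that one variant of their method may need smoothness only near the optimum. Interpolation of measured values inside an elimination scheme appears in \cite{gpucb}. Paquier, Tsybakov, Portier and Kalan \cite{ptpk} study the worst case by minimizing a local polynomial estimator built from passive samples. Before \cite{wbs}, Minsker \cite{minsker} obtained related rates for estimating extreme values by selective sampling, under different regularity conditions. What we add to these ideas is the score described above, which lets the counting argument of \cite{bgv} work for every $\alpha$.

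\section{Background and Notation}

For a function $g$ on $\X$ with finite infimum $g^*$, let $L_g(\epsilon):=\{x\in\X: g(x)\le g^*+\epsilon\}$ be its \emph{level set}, and let $\mu_g(\epsilon)$ be the Lebesgue measure of this set. We write $N(L,\delta)$ for the least number of Euclidean balls of radius $\delta$ needed to cover $L$. Logarithms are natural, $k:=\lfloor\alpha\rfloor$, and $\mathcal P_k$ is the space of polynomials on $\mathbb R^d$ of degree at most $k$ \emph{in each variable}. Its dimension is $D:=(k+1)^d$.

For $h\in\{1,1/2,1/4,\ldots\}$, the \emph{dyadic cubes} of side $h$ are the $h^{-d}$ closed cubes of the regular subdivision of $\X$. Each is the union of $2^d$ dyadic cubes of side $h/2$, its \emph{children}.

We use the active query model of \cite[Definition 2]{wbs}, in which the queries and the output are arbitrary points of $\X$ computed from past observations. An algorithm may stop before using all $n$ queries.

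\section{Main Results}

We list the assumptions in Section~\ref{sec:ass} and state the theorem in Section~\ref{sec:upper}. The algorithm is given in Section~\ref{sec:alg} and analyzed in Section~\ref{sec:proof}.

\subsection{Assumptions}\label{sec:ass}

The two assumptions of \cite{wbs} concern the smoothness of $f$ and the level sets of the reference function $f_0$. Their parameters are $\alpha,M,c_0,C_0>0$ and $\kappa\in(0,\infty]$.
\begin{enumerate}[leftmargin=0.55in]
\item[(A1)] The function $f$ is $k$ times differentiable on $L_f(\kappa)$, and all distinct $x,x'\in L_f(\kappa)$ satisfy, in multi-index notation,
\begin{equation}
\sum_{|\nu|\le k}|\partial^\nu f(x)|+\sum_{|\nu|=k}\frac{|\partial^\nu f(x)-\partial^\nu f(x')|}{\|x-x'\|_\infty^{\alpha-k}}\le M.
\label{eq:holder}
\end{equation}
\item[(A2)] Whenever $0<\epsilon,\delta\le c_0$, we have $N(L_{f_0}(\epsilon),\delta)\le C_0[1+\mu_{f_0}(\epsilon)\delta^{-d}]$.
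\end{enumerate}
Let $\Sigma^\alpha_\kappa(M)$ be the class of continuous functions on $\X$ that satisfy (A1). Continuity is implicit in \cite{wbs}; see Remark~\ref{rem:cont}. Our proof uses only the following pointwise condition, with a radius $r>0$.
\begin{enumerate}[leftmargin=0.55in]
\item[(A1$'$)] There are a minimizer $x^*$ of $f$ and a polynomial $P\in\mathcal P_k$ such that $|f(x)-P(x)|\le M\|x-x^*\|_\infty^\alpha$ for all $x\in\X$ with $\|x-x^*\|_\infty\le r$.
\end{enumerate}

\begin{proposition}\label{prop:taylor}
Every $f\in\Sigma^\alpha_\kappa(M)$ satisfies (A1$'$) with $r=\min\{1,(\kappa/M)^{1/\min\{\alpha,1\}}\}$.
\end{proposition}

This follows from Taylor's formula; the proof is in the appendix.

\subsection{Upper Bound}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Fix $\alpha,M,r,c_0,C_0>0$ and $\omega>3$, and define (with $\sup\emptyset=0$)
\begin{equation}
\epsU(f_0):=\sup\big\{\varepsilon>0:\ \varepsilon^{-(2+d/\alpha)}\mu_{f_0}(\varepsilon)\ge n/\log^\omega n\big\}.
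\label{eq:rate}
\end{equation}
Let $n$ exceed a threshold depending only on $d$ and these constants. Then the algorithm of Section~\ref{sec:alg} makes at most $n$ queries. Moreover, for every $f_0$ satisfying (A2) and every $f$ satisfying (A1$'$) with $\|f-f_0\|_\infty\le\epsU(f_0)$,
\begin{equation}
\Pr_f\Big[\sL(\hat x_n;f)>\max\big\{\epsU(f_0),\ n^{-1/2}\log^2 n\big\}\Big]\le\frac2n.
\end{equation}
\end{theorem}

\begin{remark}\label{rem:compare}
Theorem 1 of \cite{wbs} takes $\omega>5+d/\alpha$. It asserts that, for some constants $C_R,\gamma$ and all large $n$, there is an estimator with
\[
\Pr_f\big[\sL(\hat x_n;f)>C_R\log^\gamma n\cdot(\epsU(f_0)+n^{-1/2})\big]\le 1/4
\]
for all $f,f_0\in\Sigma^\alpha_\kappa(M)$ such that $f_0$ satisfies (A2) and $\|f-f_0\|_\infty\le\epsU(f_0)$. Theorem~\ref{thm:upper} and Proposition~\ref{prop:taylor} give this statement for every $\kappa$, with $C_R=1$ and $\gamma=2$.
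\end{remark}

\begin{remark}
Our algorithm depends only on $n$, $d$ and $\alpha$. Like that of \cite{wbs}, it does not know $f_0$, $\kappa$, $c_0$ or $C_0$. It also does without $M$, which their algorithm requires.
\end{remark}

\begin{remark}\label{rem:cont}
Continuity follows from (A1) when $\kappa=\infty$. For finite $\kappa$, the statement in Remark~\ref{rem:compare} would be false if $f$ could jump at the boundary of $L_f(\kappa)$, as an example in the appendix shows. Accordingly, \cite[Section 4.3]{wbs} takes Eq.~\eqref{eq:holder} to hold on a neighborhood of $L_f(\kappa/2)$ of some positive radius. That property also implies (A1$'$), with the same radius, by the Taylor expansion in the proof of Proposition~\ref{prop:taylor}.
\end{remark}

\section{Our Algorithm}\label{sec:alg}

The algorithm descends the tree of dyadic cubes one scale at a time. We first describe the polynomial fit on a cube, and then the rule that decides which cubes are subdivided.

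\subsection{Local Polynomial Interpolation}

Let $Z:=\{0,\frac1{k+1},\ldots,\frac k{k+1}\}^d$. For $z\in Z$, let $\ell_z\in\mathcal P_k$ be the product of univariate Lagrange polynomials that equals $1$ at $z$ and $0$ on the rest of $Z$. These $D$ polynomials form a basis of $\mathcal P_k$, so $g=\sum_{z\in Z}g(z)\ell_z$ for all $g\in\mathcal P_k$. Put $\Lambda:=\max_{x\in\X}\sum_{z\in Z}|\ell_z(x)|$, a constant depending only on $k$ and $d$.

The \emph{nodes} of a dyadic cube $Q=v+h\X$ are the points of $Z_Q:=v+hZ$. The space $\mathcal P_k$ is invariant under translation and scaling. Hence any values on $Z_Q$ have a unique interpolant in $\mathcal P_k$, and
\begin{equation}
\max_{Q}|g|\le\Lambda\max_{Z_Q}|g|\qquad\text{for all }g\in\mathcal P_k.
\label{eq:lebesgue}
\end{equation}

\subsection{Scores and Selection}

To \emph{measure} $f(x)$ at scale $h$ is to make $m_h:=\lceil4h^{-2\alpha}\log n\rceil$ new queries at $x$ and average the responses. Set $b:=n/\log^3n$ and $S_1:=\{\X\}$. For $h=1,1/2,1/4,\ldots$, as long as $S_h$ is not empty, do the following.
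\begin{enumerate}
\item \textbf{Propose.} For each cube $Q\in S_h$, measure $f$ at scale $h$ at each node of $Q$. Let $p_Q\in\mathcal P_k$ interpolate the results, and let $x_Q$ minimize $p_Q$ over $Q$.
\item \textbf{Score.} For each $Q\in S_h$, measure $f(x_Q)$ at scale $h$. The \emph{score} $u_Q$ is the result plus $h^\alpha$.
\item \textbf{Select.} Keep the $\lfloor bh^{2\alpha}\rfloor$ cubes of $S_h$ with the lowest scores, or all of them if there are fewer. Let $S_{h/2}$ consist of their children.
\end{enumerate}
The output $\hat x_n$ is the point $x_Q$ of the cube with the lowest score over all scales. All ties are broken in a fixed way, say lexicographically.

\begin{lemma}\label{lem:budget}
For $n$ large enough in terms of $\alpha$ and $d$, the algorithm stops after at most $n$ queries. With probability at least $1-2/n$, every measurement has error at most $h^\alpha$, where $h$ is its scale.
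\end{lemma}

Call this event $\mathcal E$. On $\mathcal E$, with no assumption on $f$,
\begin{equation}
f(x_Q)\le u_Q\le f(x_Q)+2h^\alpha\qquad\text{for all $h$ and all }Q\in S_h.
\label{eq:score}
\end{equation}

\section{Proof of the main theorem}\label{sec:proof}

\subsection{Proof of Lemma \ref{lem:budget}}

Take $n\ge3$ with $b\ge1$. By construction $|S_h|\le2^db(2h)^{2\alpha}$, so only $O(\log n)$ of the sets $S_h$ are nonempty. Each cube of side $h$ costs $(D+1)m_h\le5(D+1)h^{-2\alpha}\log n$ queries, so each scale costs $O(b\log n)$. The total is $O(b\log^2n)=O(n/\log n)$, which is at most $n$ for large $n$.

The sizes $|S_h|$ do not depend on the data. The error of a measurement at scale $h$ is therefore the average of $w_t$ over a fixed block of $m_h$ indices. Its absolute value exceeds $h^\alpha$ with probability at most $2\exp(-m_hh^{2\alpha}/2)\le2n^{-2}$. There are at most $n$ measurements, and a union bound finishes the proof. \qed

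\subsection{Proof of Theorem \ref{thm:upper}}

The theorem rests on the next lemma, which places the output in a level set that meets many cubes. Put $A:=2(\Lambda+1)(M+1)$ and $h_n:=b^{-1/(2\alpha+d)}$. Since $h_n\to0$, we may assume that $h_n\le\min\{r,c_0\}$ and $3Ah_n^\alpha\le c_0$.

\begin{lemma}\label{lem:main}
Let $f$ satisfy (A1$'$). On $\mathcal E$, there is a scale $h<h_n$ such that $L_f(Ah^\alpha)$ contains $\hat x_n$ and meets more than $bh^{2\alpha}$ dyadic cubes of side $h$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Work on $\mathcal E$, take $h$ from Lemma~\ref{lem:main}, and put $\varepsilon:=Ah^\alpha$. Then $\sL(\hat x_n;f)\le\varepsilon$. Suppose, for a contradiction, that $\varepsilon>\epsU(f_0)$ and $\varepsilon>n^{-1/2}\log^2n$.

Since $\|f-f_0\|_\infty\le\varepsilon$, we have $L_f(\varepsilon)\subseteq L_{f_0}(3\varepsilon)$. A ball of radius $h$ meets at most $4^d$ dyadic cubes of side $h$. Lemma~\ref{lem:main} and (A2) thus give
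\begin{equation}
bh^{2\alpha}<4^dN(L_{f_0}(3\varepsilon),h)\le4^dC_0\big[1+\mu_{f_0}(3\varepsilon)h^{-d}\big].
\label{eq:count}
\end{equation}
From $\varepsilon>n^{-1/2}\log^2n$ we get $1<A^2h^{2\alpha}n/\log^4n$. From $3\varepsilon>\epsU(f_0)$ and Eq.~\eqref{eq:rate} we get $\mu_{f_0}(3\varepsilon)<(3A)^{2+d/\alpha}h^{2\alpha+d}n/\log^\omega n$. Substituting both bounds into Eq.~\eqref{eq:count} and dividing by $bh^{2\alpha}$ yields
\[
1<4^dC_0\left[\frac{A^2}{\log n}+\frac{(3A)^{2+d/\alpha}}{\log^{\omega-3}n}\right].
\]
This is false once $n$ exceeds a threshold depending only on $d,\alpha,M,C_0$ and $\omega$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:main}}

Let $h$ be the smallest scale at which some cube $R\in S_h$ contains $x^*$. It exists because $S_1=\{\X\}$ and the algorithm stops. The cube $R$ was not kept, since one of its children contains $x^*$. So $\lfloor bh^{2\alpha}\rfloor$ other cubes were kept. Counting $R$ too, \emph{more than $bh^{2\alpha}$ cubes of side $h$ have score at most $u_R$}. There are only $h^{-d}$ cubes of side $h$, so $bh^{2\alpha}<h^{-d}$, that is, $h<h_n$.

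As $h\le r$, (A1$'$) gives $|f-P|\le Mh^\alpha$ on $R$. On $\mathcal E$ we then have $|p_R-P|\le(M+1)h^\alpha$ at the nodes of $R$. Applying Eq.~\eqref{eq:lebesgue} to $p_R-P$, we find that
\[
|p_R-f|\le\eta:=[\Lambda(M+1)+M]h^\alpha\quad\text{on }R.
\]
Hence $f(x_R)\le p_R(x_R)+\eta\le p_R(x^*)+\eta\le f^*+2\eta$. The upper bound in Eq.~\eqref{eq:score} now gives
\[
u_R\le f^*+2\eta+2h^\alpha=f^*+Ah^\alpha.
\]
By the lower bound in Eq.~\eqref{eq:score}, every cube $Q$ with $u_Q\le u_R$, at any scale, has $x_Q\in L_f(Ah^\alpha)$. This applies to the cubes counted above and to the cube that supplies $\hat x_n$. \qed

\section{Conclusion}

The local minimax upper bound of \cite{wbs} does not require estimating $f$ on its level sets. It is enough to approximate $f$ on one cube and to check each proposed point by direct queries. We have not revisited the lower bounds of \cite{wbs}, which are separate results, or the ability of their algorithm to work with queries confined to a random grid, which is not part of their theorem. We have also made no attempt to optimize the logarithmic factors.

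\appendix

\section{Additional proofs}

\begin{proof}[Proof of Proposition \ref{prop:taylor}]
By continuity, $f$ has a minimizer $x^*$. Let $x\in\X$ with $0<\|x-x^*\|_\infty\le r$. We claim that the segment $[x^*,x]$ lies in $L_f(\kappa)$. If not, let $y$ be its first point with $f(y)=f^*+\kappa$. Then $[x^*,y]\subseteq L_f(\kappa)$ and $\|y-x^*\|_\infty<r$. Eq.~\eqref{eq:holder} gives, directly if $k=0$ and by the mean value theorem if $k\ge1$,
\[
\kappa=f(y)-f(x^*)\le M\|y-x^*\|_\infty^{\min\{\alpha,1\}}<\kappa,
\]
a contradiction.

Let $P$ be the Taylor polynomial of $f$ of order $k$ at $x^*$. By Taylor's formula with Lagrange remainder, there is $\xi\in[x^*,x]$ (take $\xi=x$ if $k=0$) such that
\[
f(x)-P(x)=\sum_{|\nu|=k}\frac{\partial^\nu f(\xi)-\partial^\nu f(x^*)}{\nu!}(x-x^*)^\nu.
\]
By Eq.~\eqref{eq:holder}, this is at most $M\|x-x^*\|_\infty^\alpha$ in absolute value.
\end{proof}

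\begin{proof}[The example for Remark \ref{rem:cont}]
This example is not used in the proof of the theorem. Let $\kappa<\infty$. For a dyadic cube $Q$ of side $s$, let $f_Q$ equal $0$ on the interior of $Q$ and $\kappa+1$ elsewhere. Then $f_Q$ satisfies (A1). Its level sets are cubes, so it satisfies (A2) with $C_0=(2\sqrt d)^d$.

Run any algorithm on the constant function $\kappa+1$. By averaging over the $s^{-d}$ cubes, there is a $Q$ whose interior contains a query or the output with probability at most $(n+1)s^d$. Outside this event, the run on $f=f_0=f_Q$ with the same randomness is identical and has error $\kappa+1$. For each $n$, a small $s$ makes this happen with probability above $1/2$. The error bound in Remark~\ref{rem:compare}, however, tends to $0$ uniformly in $f_0$, because $\mu_{f_0}\le1$.
\end{proof}

\end{document}
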